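# Ranking from Stochastic Pairwise Preferences: Recovering the Top Cycle at the Cost of a Single Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ranking of $n$ items from randomly sampled pairwise comparisons when preferences may be cyclic. Rajkumar, Ghoshal, Lim and Agarwal (2015) gave algorithms that place the top cycle, the Copeland set or the Markov set first. Their analysis requires many pairs to be oriented correctly at once, which costs a factor of $\ln n$. We show that for the top cycle this factor can be removed, whatever its size. We give a parameter-free $O(n^2)$-time algorithm whose failure probability is at most a universal constant times the largest probability of misorienting one pair that leaves the top cycle. Nothing is assumed about preferences inside the top cycle or inside its complement. We also determine the minimax sample complexity of all three problems, including the leading constants. Under uniform sampling with margin $\gamma$, the number of comparisons needed per pair is asymptotic to $\ln(1/\delta)/I(\gamma)$ for the top cycle, and to $\ln(n^2/\delta)/I(\gamma)$ for the Copeland and Markov sets. Here $\delta$ is the failure probability and $I(\gamma)=1-\sqrt{1-4\gamma^2}$.

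## 1. Introduction

When pairwise preferences contain cycles, no ranking agrees with all of them. A reasonable goal is then to put a set of winners first. The most basic such set is the top cycle, the smallest nonempty set whose members beat all non-members. The Copeland and Markov sets are refinements of it.

Rajkumar et al. (2015) studied this goal for passively sampled comparisons. They showed that their Matrix Copeland (MC) algorithm ranks the top cycle first after $O(\gamma^{-2}\mu_{\min}^{-2}\ln(n/\delta))$ comparisons. Here $\gamma$ is the smallest margin of a pair leaving the top cycle, and $\mu_{\min}$ is the smallest sampling probability of a pair. A standard Chernoff bound improves $\mu_{\min}^{-2}$ to $\mu_{\min}^{-1}$. The factor $\ln n$ is a real obstacle: with a bounded number of comparisons per pair, a constant fraction of the empirical majorities can be wrong, and MC can fail almost surely.

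In this paper we give an algorithm, Windowed Copeland, for which

$$m\ \ge\ \frac{\ln(1/\delta)+19}{2\gamma^2\mu_{\min}}$$

comparisons suffice. This is the order of the sample size needed to orient one given pair. The algorithm is not told the size of the top cycle, the margin, the sampling distribution or $\delta$. We then prove matching lower bounds, and show that no algorithm can make the same saving for the Copeland or Markov set (see Table 1).

*Table 1.* Comparisons per pair, $m/\binom n2$, under uniform sampling with margin $\gamma$. The top cycle has size $k$. The last column gives matching upper and lower bounds (Theorem 7).

| Set ranked at top | Rajkumar et al. (2015) | Chernoff and union bounds | Minimax value (this paper) |
|---|---|---|---|
| Top cycle | $O(n^2\gamma^{-2}\ln(n/\delta))$ | $\ln(k(n-k)/\delta)/I(\gamma)$ | $\sim\ln(1/\delta)/I(\gamma)$ |
| Copeland set | $O(n^2\gamma^{-2}\ln(n/\delta))$ | $\ln(n^2/\delta)/I(\gamma)$ | $\sim\ln(n^2/\delta)/I(\gamma)$ |
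| Markov set | $O(n^2\gamma^{-2}\ln(n/\delta))$ | $\ln(n^2/\delta)/I(\gamma)$ | $\sim\ln(n^2/\delta)/I(\gamma)$ |

## 2. Preliminaries and Background

### 2.1. Problem Setup

We use the model of Rajkumar et al. (2015). The items are $[n]=\{1,\dots,n\}$, and a sample consists of $m$ independent comparisons. Each comparison selects an unordered pair $\{i,j\}$ with probability $\mu_{ij}$, and $j$ wins it with probability $p_{ij}=1-p_{ji}\neq\frac12$. Both $\mu$ and $\mathbf P=[p_{ij}]$ are unknown. We write $i\succ j$, and say that $i$ beats $j$, if $p_{ij}<\frac12$. This relation is a tournament $G_{\mathbf P}$.

### 2.2. Measuring Ranking Performance

A ranking $\sigma$ gives item $i$ the position $\sigma(i)$, with position 1 best. It *ranks $W$ at the top* if $\sigma(a)<\sigma(b)$ for all $a\in W$ and $b\notin W$. We call such pairs $\{a,b\}$ the *cross pairs* of $W$.

**Dominant Sets and Top Cycles.** A nonempty set is *dominant* if its members beat all non-members. The dominant sets are nested, and the smallest is the *top cycle* $\mathrm{TC}(\mathbf P)$. It is the only strongly connected dominant set. A top cycle of size one consists of a Condorcet winner, and size two is impossible. If $\mathrm{TC}(\mathbf P)=[n]$, every ranking has it at the top.

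**Copeland and Markov Sets.** The *Copeland set* $\mathrm{CO}(\mathbf P)$ consists of the items with the most wins in $G_{\mathbf P}$. Consider the chain that moves from $i$ to each $j\succ i$ with probability $1/n$ and otherwise stays at $i$. It has a unique stationary distribution, whose maximizers form the *Markov set* $\mathrm{MA}(\mathbf P)$.

### 2.3. Conditions on the Pairwise Preference Matrix

Our only conditions concern the margins $\gamma_{ij}=|p_{ij}-\frac12|$. Let $\gamma_{\min}$ and $\mu_{\min}$ be minima over all pairs, and let $\gamma_{\mathrm{TC}}$ be the smallest margin of a cross pair of $\mathrm{TC}(\mathbf P)$. For a dominant set $W\ne[n]$, define

$$\kappa_W=\min_{a\in W,\ b\notin W}\mu_{ab}\,I(\gamma_{ab}),\qquad\text{where }I(\gamma)=1-\sqrt{1-4\gamma^2}\in[2\gamma^2,4\gamma^2].$$

## 3. Related Work and Existing Results

The MC algorithm sorts items by their number of empirical majority wins. The Unweighted Markov (UM) algorithm sorts them by the stationary probabilities of the empirical majority tournament.

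**Theorem 1** (Rajkumar et al., 2015, Theorems 5–7). *Let $\mu_{\min}>0$ and*

$$m\ge\max\Big(\frac{512}{\gamma^2\mu_{\min}^2}\ln\frac{4n^2}{\delta},\ B_\mu\Big),\qquad B_\mu=3\Big(\frac{12}{\mu_{\min}^2}+3\Big)\ln\Big(\frac{12}{\mu_{\min}^2}+3\Big).$$

*Each of the following holds with probability at least $1-\delta$. For $\gamma=\gamma_{\mathrm{TC}}$, MC ranks the top cycle at the top. For $\gamma=\gamma_{\min}$, MC does so for the Copeland set and UM for the Markov set.*

Later work on these solution concepts has mostly allowed the learner to choose the pairs. It covers regret (Ramamohan et al., 2016), Condorcet winner identification (Saad et al., 2026) and noiseless queries (Maiti & Dey, arXiv:1611.06189). For passive sampling, Shah & Wainwright (2018) give optimal bounds for the top items by Borda score, which is a different target under cyclic preferences. We know of no earlier passive bound for a general top cycle that avoids the factor $\ln n$.

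The closest work in technique is on sorting with persistent errors (Braverman & Mossel, 2008; Klein et al., 2011; Geissmann et al., 2017). Our algorithm is a randomized form of the Window Sort of Geissmann et al. The halving windows and the bound on how far items move are theirs. Their analysis counts errors near each item in a true total order, which our setting lacks. We instead control the reuse of comparisons through the Laplace mechanism (Dwork et al., 2006), following the use of differential privacy in adaptive data analysis (Dwork et al., 2015). Cai et al. (2025) add Laplace noise to win counts for the sake of privacy itself.

Our lower bounds follow the principle that sensitive functions need a logarithmic number of repetitions under noise (Reischuk & Schmeltz, 1991). They also use the device of revealing extra information to the learner (Feige et al., 1994; Gu et al., 2025).

We will need the following standard estimates for one pair. Let $Q^+$ be the law of two independent Poisson variables with means $t(\frac12+\gamma)$ and $t(\frac12-\gamma)$. Let $Q^-$ be the law with the means exchanged, and put $q(t,\gamma)=\sum_z\min(Q^+(z),Q^-(z))$.

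**Lemma 2** (One pair).

*(a) In a sample of size $m$, the better item of $\{i,j\}$ fails to win a strict majority of their comparisons with probability at most $\exp(-m\mu_{ij}I(\gamma_{ij}))$.*

*(b) If the win counts have law $Q^+$, majority vote with fair tie-breaking errs with probability $q(t,\gamma)/2$. With $x=tI(\gamma)$,*

$$e^{-x-\sqrt{2x}}\le q(t,\gamma)\le e^{-x}.$$

Part (a) and a union bound give the third column of Table 1. That column is the baseline for our results.

## 4. Performance of Matrix Copeland with Few Comparisons per Pair

A better analysis of MC cannot remove the logarithm.

**Example 1** (MC needs order $\ln n$ comparisons per pair). For $k\in\{1\}\cup\{3,\dots,n-1\}$, define a tournament $T_k$ as follows. There is a transitively ordered set $A$ of $k-1$ items, two items $a\succ b$, and a set $R$ of $n-k-1$ items that lose to all of $A\cup\{a,b\}$. The items of $A$ beat $a$ and $b$, except that $a$ beats the first item of $A$ when $A\neq\emptyset$. The top cycle is $A\cup\{a\}$.

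Let $k\le n/2$. Give the pairs between $a$ and $R$ margin $\frac14$, and make all other comparisons deterministic. Let $\mu$ be uniform and $m=t\binom n2$, with $1\le t\le\ln n$. Let $U$ count the items of $R$ against which $a$ never wins in the sample, and let $V$ count those never compared with $b$. Then $a$ has at most $|R|+2-U$ majority wins, and $b$ has $|R|-V$. As $n\to\infty$,

$$\mathbb EU\sim|R|e^{-3t/4}\to\infty,\qquad \mathbb EV\sim|R|e^{-t}\le(e^{-1/4}+o(1))\,\mathbb EU.$$

Each of $U,V$ is a sum of pairwise negatively correlated indicators, since $(1-2y)^m\le(1-y)^{2m}$. So each has variance at most its mean. By Chebyshev's inequality, $U-V>2$ with probability tending to one, and MC then ranks $b$ above $a$.

On the same instances, the algorithm of the next section succeeds with probability at least $0.99$ whenever $t\ge177$, for every $n$. All remaining proofs are in the appendix.

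## 5. Recovering Top Cycles at the Top

The natural way to repair a Copeland ranking is to recompute scores within smaller and smaller windows, until only a bounded number of pairs near the boundary of the top cycle matter. The difficulty is that the windows depend on the errors and can attract them. Suppose, for instance, that the top cycle and its complement are both regular and that one cross pair is misoriented. Its ends have the worst score inside the top cycle and the best score outside it, so sorting by score brings exactly this pair to the boundary.

Algorithm 1 adds noise to the scores to prevent this. The noise is clipped, so that it cannot cause a failure by itself.

---

**Algorithm 1** Windowed Copeland (WC)

**Input:** A tournament $T$ on $[n]$.

Let $s_0=2^{11}$. Let $\bar s$ be the least power of two that is at least $\max(n,s_0)$, and let $\sigma_{\bar s}$ be the identity ranking.

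For $s=\bar s,\ \bar s/2,\ \dots,\ s_0$:

- Call $\{i,j\}$ *near* if $|\sigma_s(i)-\sigma_s(j)|<2s$. Form the tournament $H_s$ that agrees with $T$ on near pairs and with $\sigma_s$ on all other pairs. Let $\ell_s(i)$ be the number of losses of $i$ in $H_s$.
- If $s>s_0$, draw independent $\zeta_{s,i}$ with density proportional to $e^{-|z|/\lambda_s}$, where $\lambda_s=s/(64\ln s)$. Let $\xi_{s,i}$ be $\zeta_{s,i}$ clipped to $[-s/16,s/16]$. If $s=s_0$, let $\xi_{s,i}=0$.
- Let $\sigma_{s/2}$ sort the items by increasing $\ell_s(i)+\xi_{s,i}$, breaking ties by index.

**Output:** $\sigma_{s_0/2}$.

---

Round $s$ takes $O(ns+n\log n)$ operations, so the total is $O(n^2)$.

To run WC on a sample of size $m$, draw $M$ from the Poisson$(m)$ law conditioned on $M\le m$. Let $T$ be the majority tournament of the first $M$ comparisons, with ties broken by independent fair coins.

**Theorem 3** (Windowed Copeland ranks top cycle at top). *Let $W\ne[n]$ be a dominant set of $G_{\mathbf P}$ with $\kappa_W>0$, and let $\delta\in(0,1]$. If*

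$$m\ \ge\ \frac{\ln(1/\delta)+19}{\kappa_W},$$

*then WC ranks $W$ at the top with probability at least $1-\delta$. In particular, $m\ge(\ln(1/\delta)+19)/(2\gamma_{\mathrm{TC}}^2\mu_{\min})$ suffices for the top cycle.*

Pairs that do not cross $W$ may have arbitrarily small margins, and may have sampling probability zero. The theorem follows from a statement about noisy tournaments. Call a cross pair *wrong* in $T$ if it is won by the item outside $W$.

**Theorem 4** (The error of WC is within a constant of the error on one pair). *Fix $W\subset[n]$ of size $k\in[n-1]$. Let $T$ be a random tournament whose cross pairs are oriented independently of one another and of the rest of $T$. Suppose each cross pair is wrong with probability at most $\epsilon$. Then WC fails to rank $W$ at the top with probability at most*

$$\min\big(k(n-k),\ 8\cdot10^7\big)\,\epsilon .$$

The proof has three parts:

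1. A round halves the region in which $W$ and its complement are mixed, unless some item lies in many wrong near pairs.
2. If the noise near the boundary is left unclipped, conditioning on the current ranking at most doubles the probability that a given pair is wrong.
3. Clipping near the boundary is rare, and it is harmless unless a wrong pair is also close by.

Since WC does not depend on $W$, a union bound over the dominant sets gives the following.

**Corollary 5** (WC orders all components). *Suppose $G_{\mathbf P}$ has $r\ge2$ strongly connected components, and let $\kappa>0$ be the minimum of $\kappa_W$ over its $r-1$ proper dominant sets. If $m\ge(\ln((r-1)/\delta)+19)/\kappa$, then with probability at least $1-\delta$, WC lists the components in their correct order.*

## 6. Optimal Sample Complexity for Top Cycles, Copeland Sets and Markov Sets

In this section $\mu$ is uniform. We first note that Theorem 3 has the right order for every size of top cycle, even if the size is known.

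**Theorem 6** (Lower bound for every size). *Let $n\ge4$, $k\in\{1\}\cup\{3,\dots,n-1\}$ and $\gamma\in(0,\frac12]$. Suppose an algorithm ranks the top cycle at the top with probability at least $1-\delta$ whenever $|\mathrm{TC}(\mathbf P)|=k$ and $\gamma_{\min}\ge\gamma$. Then*

$$m\ \ge\ \binom n2\frac{\ln(1/(4\delta))}{12\,I(\gamma)}.$$

For $\mathrm{TS}\in\{\mathrm{TC},\mathrm{CO},\mathrm{MA}\}$, let $m^*_{\mathrm{TS}}$ be the least $m$ for which some randomized algorithm ranks $\mathrm{TS}(\mathbf P)$ at the top with probability at least $1-\delta$, for every $\mathbf P$ with $\gamma_{\min}\ge\gamma$.

**Theorem 7** (Minimax sample complexities). *Let $n\to\infty$, with $\gamma\in(0,\frac12]$ and $\delta\in(0,\frac1{16}]$ depending arbitrarily on $n$. Then*

$$m^*_{\mathrm{CO}}\ \sim\ m^*_{\mathrm{MA}}\ \sim\ \binom n2\frac{\ln(n^2/\delta)}{I(\gamma)}.$$

*If also $\delta\to0$, at any rate, then*

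$$m^*_{\mathrm{TC}}\ \sim\ \binom n2\frac{\ln(1/\delta)}{I(\gamma)}.$$

*These values are attained by MC, UM and WC respectively.*

The three lower bounds share one argument. Say that tournaments $T,T'$ *conflict* if neither of $\mathrm{TS}(T),\mathrm{TS}(T')$ contains the other. No ranking is then correct for both. A nonempty family of tournaments on $[n]$ is *$D$-hard* if every member conflicts with at least $D$ members that differ from it on exactly one pair.

**Lemma 8** (Hard families give lower bounds). *Suppose $\mathrm{TS}$ has a $D$-hard family with $D\ge1$. Let $\delta\le\frac1{16}$ and $L=\ln(D/(16\delta))$. Then*

$$\frac{m^*_{\mathrm{TS}}\,I(\gamma)}{\binom n2}\ \ge\ \frac n{n+1}\big(L-\sqrt{2L}\big)-\frac2{n-1}\ln\frac1\delta .$$

**Lemma 9** (Copeland set). *CO has an $h(h+1)/2$-hard family, where $h=\lfloor n/2\rfloor$.*

**Lemma 10** (Markov set). *There is $c_0>0$ such that MA has a $c_0n^2$-hard family for all large $n$.*

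Lemma 10 is the most delicate of the three. We build a tournament with two leading items, in which the difference of their stationary probabilities behaves like an approximate majority vote over $\Omega(n^2)$ other pairs.

## 7. Conclusion

A top cycle of any size can be ranked first from essentially the sample needed to orient one pair. The Copeland and Markov sets asymptotically require as many comparisons as learning the entire tournament. We have not optimized the constant in Theorem 4. It enters the sample size only through the additive term 19, but it means that the gain over the union bound appears only for large $n$. The leading constant for the top cycle in Theorem 7 is a worst case over its size. For a prescribed size $k\ge3$, our bounds match up to a universal factor, and the exact constant remains open.

---

# Appendix

## A. Proof of Lemma 2

For $\gamma=\frac12$ only an unobserved pair can cause an error, and both claims are immediate. Otherwise define $\theta>0$ by $\tanh\theta=2\gamma$. Then

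$$\tfrac12\pm\gamma=\frac{e^{\pm\theta}}{2\cosh\theta},\qquad I(\gamma)=1-\frac1{\cosh\theta}.$$

(a) Take $\gamma=\gamma_{ij}$. Each comparison changes the better item's lead by some $\Delta\in\{-1,0,1\}$, and $\mathbb Ee^{-\theta\Delta}=1-\mu_{ij}I(\gamma)$. By Markov's inequality, the final lead is nonpositive with probability at most $(1-\mu_{ij}I(\gamma))^m$.

(b) Let $Q^0$ be the law of two independent Poisson variables $U,V$, each with mean $t/(2\cosh\theta)$. Then

$$Q^\pm(u,v)=e^{-x}e^{\pm\theta(u-v)}Q^0(u,v).$$

It follows that $q=2Q^+(u<v)+Q^+(u=v)$, which is twice the error of majority vote. It also follows that $q=e^{-x}\,\mathbb E e^{-\theta|U-V|}$, which gives the upper bound. The lower bound follows from Jensen's inequality, because $\theta^2\le2(\cosh\theta-1)$ gives

$$\theta\,\mathbb E|U-V|\le\sqrt{\theta^2t/\cosh\theta}\le\sqrt{2x}.\qquad\square$$

## B. Proofs of Theorems 3 and 4

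Fix $W$ with $|W|=k$. Call a ranking $\sigma$ *$s$-sorted* if

$$\sigma(a)\le k+s\ \text{ for all }a\in W,\qquad \sigma(b)>k-s\ \text{ for all }b\notin W.$$

Every ranking is $\bar s$-sorted. The first two lemmas below hold for every $T$ and every value of the noise.

**Lemma 11** (One round). *Suppose $\sigma_s$ is $s$-sorted.*

*(a) A cross pair that is not near is won in $H_s$ by its member in $W$. Both items of a near cross pair have positions in $(k-3s,k+3s]$.*

*(b) If each item lies in at most $s/16$ wrong near pairs, then $\sigma_{s/2}$ is $(s/2)$-sorted.*

*(c) If $s=s_0$ and no near pair is wrong, then the output ranks $W$ at the top.*

*Proof.* Let $a\in W$ and $b\notin W$.

(a) Sortedness gives $\sigma_s(a)-\sigma_s(b)<2s$. So if the pair is not near, $a$ precedes $b$. If it is near, then $\sigma_s(a)>\sigma_s(b)-2s>k-3s$ and $\sigma_s(b)<\sigma_s(a)+2s\le k+3s$. The other two bounds follow directly from sortedness.

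(b) Let $w(a)$ be the number of wins of $a$ inside $W$, and $l(b)$ the number of losses of $b$ inside $[n]\setminus W$, both in $H_s$. By (a),

$$\ell_s(a)\le k-1-w(a)+\tfrac s{16},\qquad \ell_s(b)\ge k+l(b)-\tfrac s{16}.$$

Since $|\xi_{s,i}|\le s/16$, item $b$ can precede $a$ in $\sigma_{s/2}$ only if

$$w(a)+l(b)\le s/4-1.$$

In any tournament at most $2y+1$ items have at most $y$ wins, because $j$ items have $\binom j2$ wins among themselves. The same holds for losses. So fewer than $s/2$ outsiders precede $a$, and fewer than $s/2$ members of $W$ follow $b$. This gives $(s/2)$-sortedness.

(c) Here $\ell_s(a)\le k-1<k\le\ell_s(b)$, and no noise is added. $\square$

For a ranking $\sigma$, let $B_s(\sigma)$ be the set of items with positions in $(k-10s,k+10s]$.

**Lemma 12** (Locality). *If $\sigma_s$ is $s$-sorted and $B_s(\sigma_s)$ contains no wrong pair, then the output ranks $W$ at the top.*

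*Proof.* In any round $r$ we have $|\ell_r(i)-(\sigma_r(i)-1)|<2r$ and $|\xi_{r,i}|\le r/16$. Hence two items at distance at least $5r$ keep their order, and every item moves by at most $5r$ positions.

We argue by induction over $r=s,s/2,\dots,s_0$. Suppose $\sigma_r$ is $r$-sorted. By Lemma 11(a), the items of a near cross pair of round $r$ have positions in $(k-3r,k+3r]$. Since the start of round $s$ they have moved by at most

$$5(s+s/2+\dots+2r)=10(s-r).$$

They therefore belong to $B_s(\sigma_s)$, and the pair is not wrong. Lemma 11(b) continues the induction, and Lemma 11(c) ends it. $\square$

Call an item *exposed* in a round if it lies in a near cross pair. The exposed set is determined by $W$, the round and the current ranking.

For the analysis we define an *auxiliary process* $\tau_{\bar s},\tau_{\bar s/2},\dots,\tau_{s_0}$. It follows Algorithm 1 with the same $T$ and the same variables $\zeta_{s,i}$, with one change: items exposed under its own current ranking receive the unclipped noise $\zeta_{s,i}$.

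**Lemma 13** (The windows do not attract errors). *Under the hypotheses of Theorem 4, for every round $s$, ranking $\tau$ and set $F$ of cross pairs,*

$$\Pr[\tau_s=\tau\text{ and all pairs of }F\text{ are wrong}]\le(2\epsilon)^{|F|}\Pr[\tau_s=\tau].$$

*Proof.* For a fixed input $T$ the auxiliary process is a Markov chain on rankings. Let $f(T)$ be the probability that it has $\tau_s=\tau$.

Suppose $T$ and $T'$ differ on one cross pair $\{a,b\}$, and compare their transitions from the same ranking in a round $r>s_0$. If the pair is not near, the transition laws are equal. If it is near, then $\ell_r(a)$ and $\ell_r(b)$ each change by one, and no other score changes. Both items are exposed, so the density of each one's noisy score changes by a factor of at most $e^{1/\lambda_r}$. The noisy scores are independent. Thus each transition probability changes by a factor of at most $e^{2/\lambda_r}$.

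Over all noisy rounds,

$$\sum_{r>s_0}\frac2{\lambda_r}\le128\ln2\sum_{j\ge12}\frac j{2^j}=\frac{13}{16}\ln2 .$$

Multiplying along trajectories and summing gives $f(T')\le2f(T)$.

Let $T^F$ be $T$ with all pairs of $F$ made wrong. Then $f(T^F)\le2^{|F|}f(T)$. By independence, the probability in the lemma equals

$$\Pr[\text{all pairs of }F\text{ are wrong}]\cdot\mathbb Ef(T^F)\le\epsilon^{|F|}\,2^{|F|}\,\mathbb Ef(T).\qquad\square$$

**Proof of Theorem 4.** If no cross pair is wrong, WC succeeds by Lemma 12 with $s=\bar s$. This gives the bound $k(n-k)\epsilon$. For the other bound we may assume $\epsilon<1/(8\cdot10^7)$.

Define the following events for the auxiliary process, where $s>s_0$.

- $E_s$: $\tau_s$ is $s$-sorted, and some item lies in more than $s/16$ wrong near pairs.
- $C_s$: $\tau_s$ is $s$-sorted, some exposed item has $|\zeta_{s,i}|>s/16$, and $B_s(\tau_s)$ contains a wrong pair.
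- $E_*$: $\tau_{s_0}$ is $s_0$-sorted, and some near pair of the last round is wrong.

We claim that WC succeeds if none of these occurs. As long as no exposed item has had $|\zeta_{s,i}|>s/16$, the two processes coincide. By Lemma 11(b) and the absence of the events $E_s$, their common ranking is $s$-sorted at the start of each round $s$. If there is a first round $s$ in which an exposed item exceeds the threshold, then $\sigma_s=\tau_s$ is $s$-sorted. Since $C_s$ does not occur, Lemma 12 applies to WC and gives success. If there is no such round, then $\sigma_{s_0}=\tau_{s_0}$ is $s_0$-sorted, and Lemma 11(c) applies because $E_*$ does not occur. This proves the claim.

An $s$-sorted ranking has at most $6s$ exposed items, and hence at most $9s^2$ near cross pairs. Each item lies in fewer than $4s$ near pairs. The set $B_s(\tau_s)$ contains at most $100s^2$ cross pairs. We condition on the current ranking and apply Lemma 13 with a union bound. First,

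$$\Pr[E_*]\le9s_0^2\cdot2\epsilon=18\cdot2^{22}\,\epsilon .$$

Next, the variables $\zeta_{s,i}$ are independent of $(T,\tau_s)$, and $\Pr[|\zeta_{s,i}|>s/16]=s^{-4}$. Hence

$$\Pr[C_s]\le6s\cdot s^{-4}\cdot100s^2\cdot2\epsilon=1200\,\epsilon/s .$$

Finally, since $128e\epsilon\le348\epsilon\le\frac12$,

$$\Pr[E_s]\le6s\binom{4s}{s/16}(2\epsilon)^{s/16}\le6s\,(128e\epsilon)^{s/16}\le6s\cdot348\epsilon\cdot2^{1-s/16}.$$

Each of the last two bounds sums to less than $\epsilon$ over $s=2^{12},2^{13},\dots$. The total is at most $(18\cdot2^{22}+2)\epsilon\le8\cdot10^7\epsilon$. $\square$

**Proof of Theorem 3.** First let $M$ be Poisson$(m)$ without conditioning, with an unlimited supply of comparisons. All win counts are then independent Poisson variables, so the pairs of $T$ are oriented independently. By Lemma 2(b), each cross pair is wrong with probability at most $\frac12e^{-m\kappa_W}$. Theorem 4 bounds the failure probability by $4\cdot10^7e^{-m\kappa_W}$.

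A Poisson variable with integer mean $m$ has median $m$, so $\Pr[M\le m]\ge\frac12$. Conditioning on this event at most doubles the failure probability. The result is at most $8\cdot10^7e^{-m\kappa_W}\le e^{19-m\kappa_W}\le\delta$. The last statement follows from $I(\gamma)\ge2\gamma^2$. $\square$

## C. Proof of Theorem 6

Take $T_k$ from Example 1, and the tournament obtained from it by exchanging $a$ and $b$. Give every pair margin $\gamma$. The top cycles are $A\cup\{a\}$ and $A\cup\{b\}$, so no ranking is correct for both.

The tournaments differ on at most three pairs. So the Bhattacharyya coefficient $\sum_z\sqrt{P(z)P'(z)}$ of the two laws of one comparison is at least $1-y$, where $y=3I(\gamma)/\binom n2\le\frac12$. The two failure probabilities sum to at least the overlap $\sum\min(P^{\otimes m},P'^{\otimes m})$. By Cauchy–Schwarz this overlap is at least $\frac12(1-y)^{2m}\ge\frac12e^{-4my}$. Thus $4\delta\ge e^{-4my}$, which is the claim. $\square$

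## D. Proof of Lemma 8

Let $\mathcal F$ be $D$-hard, and give every pair margin $\gamma$. Suppose an algorithm using $m$ comparisons fails with probability at most $\delta$ on each member.

*Poisson sample size.* Let $m'=(1+\frac1n)(m+n\ln\frac1\delta)$. Since $1-e^{-1/n}\ge1/(n+1)$, a Chernoff bound gives

$$\Pr[\mathrm{Poisson}(m')<m]\le\exp\Big(\frac mn-\frac{m'}{n+1}\Big)=\delta .$$

So some algorithm using Poisson$(m')$ comparisons fails with probability at most $2\delta$. Put $t=m'/\binom n2$ and $q=q(t,\gamma)$. The win counts of different pairs are now independent, with law $Q^+$ or $Q^-$ according to the orientation. Given these counts, the order of the sample is uniformly random.

*Erasures.* We can write $Q^\pm=qR^0+(1-q)R^\pm$ for probability laws $R^0,R^+,R^-$. Hence the sample can be simulated by an observer for whom each pair is independently erased with probability $q$ and otherwise has its true orientation revealed. Use the same erased set, and the same randomness for the simulation and the algorithm, for all $T\in\mathcal F$.

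Let $J_T$ count the members of $\mathcal F$ that conflict with $T$ and differ from it on a single erased pair. Two such tournaments produce the same output, so the algorithm fails on at least one of them. Therefore

$$\sum_{T\in\mathcal F}J_T\le2\sum_{T\in\mathcal F}J_T\,\mathbf 1[\text{failure on }T].$$

Each $J_T$ is binomial with mean at least $Dq$, so $\mathbb EJ_T^2\le(\mathbb EJ_T)^2(1+\frac1{Dq})$. Taking expectations and applying Cauchy–Schwarz to each term gives

$$1\le2\sqrt{2\delta\Big(1+\frac1{Dq}\Big)} .$$

As $\delta\le\frac1{16}$, this implies $Dq\le16\delta$.

By Lemma 2(b), $x=tI(\gamma)$ then satisfies $x+\sqrt{2x}\ge L$, and so $x\ge L-\sqrt{2L}$. Substituting the definition of $m'$ and using $I(\gamma)\le1$ completes the proof. $\square$

## E. Proof of Lemma 9

Take all tournaments on $2h$ items in which $h$ items have $h$ wins and the others have $h-1$. One such tournament is obtained by deleting an item from a regular tournament on $2h+1$ items. If $n$ is odd, add an item that loses to all others.

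The Copeland set consists of the $h$ items with the higher score. Its members have $h^2-\binom h2=h(h+1)/2$ wins against the other $h$ items. Reversing any one of these exchanges the scores of its two ends. The result is another member of the family, with a different Copeland set of the same size. $\square$

## F. Proof of Lemma 10

**Construction.** Let $K$ be a large odd absolute constant, fixed below. For a positive integer $h$, put $n_0=6h+3$ and $r=Kn_0$. Choose $h$ maximal subject to $n_0+3r+1\le n$, so that $h=\Theta(n)$.

Take a core $V$ of size $n_0$, and blocks $R_1,R_2$ of the odd sizes $r$ and $2r+1$. Each block carries a rotationally symmetric regular tournament. Set $R_1\succ V$, $V\succ R_2$ and $R_2\succ R_1$. Any remaining items lose to all of these, and so have stationary probability zero.

The core is $V=X\cup Y\cup Z\cup\{u,v\}$, with $|X|=|Y|=h$ and $|Z|=4h+1$. It is oriented as follows.

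- Item $u$ beats $v$, $X$ and $Z$, and loses to $Y$.
- Item $v$ beats $Y$ and $Z$, and loses to $X$.
- The tournament on $Z$ is regular. Those on $X$ and on $Y$ are fixed arbitrarily.
- $Z$ beats $X\cup Y$, except on one fixed *switch* pair $x_0\in X$, $z_0\in Z$. For a parameter $c\in\{0,1\}$, we have $x_0\succ z_0$ exactly when $c=1$.
- The $N=h^2$ pairs between $X$ and $Y$ are given by $\omega\in\{0,1\}^N$, where a 1 is a win for $X$. We write $|\omega|$ for the number of ones.

**Reduction to the core.** The stationary equations are

$$\pi_i\,|\{j:j\succ i\}|=\sum_{j:\,i\succ j}\pi_j .$$

By symmetry $\pi$ is constant on $R_1$ and on $R_2$. If $\bar\pi$ is its average on $V$, the equations give these constants as $\bar\pi n_0/(2r+1)$ and $\bar\pi r/(2r+1)$. Both are less than $\bar\pi$, so the Markov set lies in $V$.

Let $\mathbf A$ be the skew-symmetric matrix on $V$ with $A_{ij}=1$ when $i\succ j$. Put $d=\mathbf A\mathbf 1$ and $\Lambda=2r+n_0$. For $i\in V$, twice the stationary equation reads

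$$(\Lambda-d_i)\pi_i-\sum_{j\in V}A_{ij}\pi_j=\pi(V)+2\pi(R_2).$$

Let $\mathbf B=(\operatorname{diag}(d)+\mathbf A)/\Lambda$. Its absolute row and column sums are at most $\eta=2n_0/\Lambda=2/(2K+1)$. Thus $\pi$ restricted to $V$ is a positive multiple of

$$\rho=(\mathrm{Id}-\mathbf B)^{-1}\mathbf 1=\mathbf 1+\frac{2d}\Lambda+O(\eta^2).\tag{1}$$

Here and below, vector errors are entrywise, and implied constants do not depend on $K,h,c,\omega$.

We have $d_u=4h+2$, $d_v=4h$, and $d_i\le2h$ for all other $i\in V$. In (1), the linear term therefore favors $u$ and $v$ over the other items by at least $4h/\Lambda\ge2\eta/9$. For large $K$ the Markov set is thus contained in $\{u,v\}$.

Let $\chi$ equal $1$ on $X\cup\{u,v\}$, $-1$ on $Y$ and $0$ on $Z$. Subtracting rows $u$ and $v$ of $(\mathrm{Id}-\mathbf B)\rho=\mathbf 1$ gives

$$(\Lambda-|Z|)(\rho_u-\rho_v)=2\chi^\top\rho .$$

Define $g_c(\omega)=\Lambda\,\chi^\top\rho/8$. The Markov set is $\{u\}$ if $g_c(\omega)>0$, and $\{v\}$ if $g_c(\omega)<0$.

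**Effect of one reversal.** Reversing a pair so that $i$ now beats $j$ adds $\frac2\Lambda(e_i-e_j)(e_i+e_j)^\top$ to $\mathbf B$. The new solution $\rho'$ satisfies

$$\rho'-\rho=\frac2\Lambda(\rho'_i+\rho'_j)(\mathrm{Id}-\mathbf B)^{-1}(e_i-e_j).$$

We have $\rho'=\mathbf 1+O(\eta)$ and $(\mathrm{Id}-\mathbf B^\top)^{-1}\chi=\chi+O(\eta)$. So $\Lambda\chi^\top\rho/8$ increases by $\frac12(\chi_i-\chi_j)+O(\eta)$. For large $K$ this gives:

(i) Changing a coordinate of $\omega$ from 0 to 1 increases $g_c$ by an amount in $[0.9,1.1]$.

(ii) $g_1(\omega)-g_0(\omega)\in[0.4,0.6]$.

Also $\chi^\top\mathbf 1=2$ and $\chi^\top d=4|\omega|-2N+O(h)$. So (1) yields

$$g_c(\omega)=|\omega|-N/2+O(\Lambda)+O(\eta N).$$

Fix $K$ large enough. Since $\Lambda=O(Kh)$ and $N=h^2$, for all large $n$ we also have:

(iii) $\big|g_c(\omega)-(|\omega|-N/2)\big|\le N/8$.

**Extracting a hard family.** We count along a random chain, as in Lubell (1966). Start from $\omega=0$ and change the coordinates to 1 in uniformly random order. By (i) and (iii), each $g_c$ increases from a negative to a positive value along this chain.

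The functions $g_0$ and $g_1$ cannot both have a zero on one chain. Indeed, where $g_0$ vanishes, $g_1$ is positive by (ii), and $g_1$ is negative one step earlier by (i). So we can fix $c$ such that $g=g_c$ has no zero on the chain with probability at least $\frac12$.

Call an edge of the cube *crossing* if $g$ is negative at its lower end and positive at its upper end. Its ends are conflicting tournaments that differ on one pair. Let $\alpha_j$ be the number of crossing edges between the layers $|\omega|=j$ and $|\omega|=j+1$. Let $\beta_j^-$ and $\beta_j^+$ be the numbers of their distinct lower and upper ends. By (iii), for large $N$ these numbers vanish unless $N/4\le j\le3N/4$.

The chain uses a given edge between these layers with probability $1/\big(\binom Nj(N-j)\big)$. It uses some crossing edge with probability at least $\frac12$. Hence

$$\sum_j\frac{\alpha_j}{\binom Nj}\ge\frac N8 .$$

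By (i), lower ends have $g\in[-1.1,0)$, and a chain contains at most two such points. The same holds for upper ends, with the interval $(0,1.1]$. Therefore

$$\sum_j\frac{\beta_j^-}{\binom Nj}\le2,\qquad\sum_j\frac{\beta_j^+}{\binom N{j+1}}\le2 .$$

In the relevant range $\binom N{j+1}\le3\binom Nj$, so $\sum_j(\beta_j^-+\beta_j^+)/\binom Nj\le8$. Consequently some $j$ has

$$\alpha_j\ge\frac N{64}(\beta_j^-+\beta_j^+)>0 .$$

In the graph of crossing edges between these two layers, repeatedly delete vertices of degree less than $N/64$. The displayed inequality shows that not all vertices are deleted. Those that remain form an $(N/64)$-hard family, and $N=\Theta(n^2)$. $\square$

## G. Proof of Theorem 7

*Upper bounds.* For TC, apply Theorem 3 with $\kappa_W\ge I(\gamma)/\binom n2$. For CO and MA, let $m\ge\binom n2\ln(n^2/\delta)/I(\gamma)$. By Lemma 2(a) and a union bound, the empirical majority relation equals $G_{\mathbf P}$ with probability at least $1-\delta$. On that event MC ranks the Copeland set at the top, and UM ranks the Markov set at the top.

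*Lower bounds.* For CO and MA, Lemmas 9 and 10 give $D=\Theta(n^2)$. In Lemma 8 we then have $L=\ln(n^2/\delta)-O(1)\to\infty$, and the bound there is $(1-o(1))\ln(n^2/\delta)$.

For TC, two transitive tournaments that differ only in the order of their first two items form a 1-hard family. If $\delta\to0$, then $L=\ln(1/\delta)-\ln16\to\infty$, and the bound in Lemma 8 is $(1-o(1))\ln(1/\delta)$. $\square$
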